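# Sharp Dimension-Free Radii for Robust Hypothesis Testing Using Sinkhorn Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven robust test reports a worst-case risk computed from training samples. We determine when this risk can be attained on new samples. We consider Sinkhorn uncertainty sets with quadratic cost and regularization $\varepsilon$, and $n$ samples per hypothesis from arbitrary distributions on a ball of radius $R$, in any dimension. Up to an error of order $R^2/\sqrt{\log n}$, the admissible pairs of radii form an explicit convex region, whose boundary is the error-exponent curve of the wideband Gaussian channel at rate $\varepsilon\log n$. Inside the region, a new test attains the reported risk up to a prescribed tolerance. Outside it, no procedure can do so uniformly over dimensions. As $n\to\infty$ with $\varepsilon\log n$ fixed, we also find the exact radius that certifies all tests under distribution shift, and we show that the usual minimax test can overfit at radii where the new test does not.

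## I. Introduction

In many testing problems, each hypothesis is known only through a few training samples. Robust testing replaces each unknown distribution by an uncertainty set and minimizes the worst-case risk. The resulting number is useful only if it predicts performance on new data, and this depends on the radii of the sets.

Robust tests were introduced by Huber [2] and later developed for relative-entropy balls [3] and for Wasserstein balls around empirical distributions [4], [5]. Wang and Xie [1] proposed Sinkhorn balls, building on Sinkhorn distributionally robust optimization (DRO) [6]; see also [7]. They observed good performance with few high-dimensional samples. Their radii are chosen by cross-validation, and their analysis does not relate the reported risk to the true risk.

Existing theory does not settle this question. Covering the true distribution by a Wasserstein ball requires a distance of order $n^{-1/d}$ [8]. The dimension-free guarantees of [9] restrict the class of losses (see also [10]), whereas the test in [1] is optimized over all measurable functions. Bounds for smoothed empirical measures and entropic transport [11]–[13] have constants that grow exponentially with the dimension or with $1/\varepsilon$. Soft covering [14] applies once $\varepsilon\log n>R^2/2$. It does not apply to smaller samples, for which the kernel density estimate can be nearly singular to its mean.

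We give sharp answers on both sides of this threshold, for quadratic cost and supports contained in $m$ balls of radius $R$. Our contributions are the following.

1. We find the region of radii for which some procedure attains the Sinkhorn minimax risk out of sample, uniformly over distributions and dimensions (Theorem 1). Both directions are non-asymptotic. The optimal procedure inserts the testing sample into each training set and compares two Sinkhorn risks.
2. We find the asymptotically smallest empirical radius that certifies every test against a given amount of distribution shift (Theorem 2).
3. We exhibit distributions and admissible radii for which the minimax test, applied to a smoothed testing sample, reports risk at most $0.1$ and has true risk at least $0.46$ (Theorem 3).

The lower bounds use dimensions that grow with $n$. All results concern statistical performance, and we make no claim about running time.

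Section II formulates the problem, Section III presents the test and its optimality, Section IV treats distribution shift and the minimax test, and Section V concludes. Complete proofs are in the Appendix.

*Notations:* Write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Logarithms are natural. The overlap $|\mu\wedge\nu|$ is the mass of the largest measure dominated by both $\mu$ and $\nu$. The letter $G$ denotes a standard Gaussian vector, $e_l$ a coordinate vector, and $C$ an absolute constant that may change from line to line.

## II. Problem Setup

For $k\in\{0,1\}$ we observe independent samples $x_1^k,\dots,x_n^k$ from $P_k$ on $\mathbb R^d$, with empirical distribution $\hat P_k$. A *test* is a measurable map $\phi:\mathbb R^d\to[0,1]$ giving the probability of accepting $H_1$. Its risk is
$$\mathcal R(\phi)=\mathbb E_{P_0}\phi+\mathbb E_{P_1}(1-\phi).$$
A *procedure* maps the training samples to a test.

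**Assumption 1.** Both $P_0$ and $P_1$ are supported in one union of $m$ Euclidean balls of radius $R$. The centers and the dimension are arbitrary.

### A. Background on Sinkhorn DRO

As in the experiments of [1], the cost is $\frac12\|x-z\|^2$ and the reference measure is Lebesgue measure. Put $Q_x=\mathcal N(x,\varepsilon I)$ and $P^\varepsilon=\int Q_x\,dP(x)$. By [1, Remark 2], the Sinkhorn ball is
$$\mathcal B(P,\rho)=\Big\{\int\gamma_x\,dP(x):\ \varepsilon\int \mathrm{KL}(\gamma_x\|Q_x)\,dP(x)\le\rho\Big\},$$
where $\rho\ge0$ is the effective radius, denoted $\bar\rho$ there. Convexity of relative entropy gives two facts:

- Every $Q\in\mathcal B(P,\rho)$ satisfies $\varepsilon\,\mathrm{KL}(Q\|P^\varepsilon)\le\rho$.
- If $P$ can be transported to $P'$ at cost at most $\rho$, then $(P')^\varepsilon\in\mathcal B(P,\rho)$.

For a test $\phi$, strong duality ([6]; [1, Theorem 1]) states that
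$$W(\phi;P,\rho):=\sup_{Q\in\mathcal B(P,\rho)}\mathbb E_Q\phi=\inf_{\lambda\ge0}\big\{\lambda\rho+\mathbb E_PF_\lambda[\phi]\big\},\tag{1}$$
where
$$F_\lambda[\phi](x)=\sup_{\gamma}\{\mathbb E_\gamma\phi-\lambda\varepsilon\,\mathrm{KL}(\gamma\|Q_x)\}=\lambda\varepsilon\log\mathbb E_{Q_x}e^{\phi/(\lambda\varepsilon)}$$
and $F_0[\phi]=\operatorname{ess\,sup}\phi$. The function $F_\lambda[\phi]$ takes values in $[0,1]$ and is non-increasing in $\lambda$.

The Sinkhorn minimax risk is
$$V(P_0,P_1)=\min_\phi\big\{W(\phi;P_0,\rho_0)+W(1-\phi;P_1,\rho_1)\big\}=\sup_{\mu_k\in\mathcal B(P_k,\rho_k)}|\mu_0\wedge\mu_1|.\tag{2}$$
Attainment and the second equality follow from Sion's theorem, because members of the balls have densities and tests form a weak* compact convex subset of $L^\infty$.

We write $V=V(P_0,P_1)$ and call $\hat V=V(\hat P_0,\hat P_1)$ the *reported risk*. Every surrogate risk in [1] is at least $\hat V$, and the hinge surrogate equals $2\hat V$. Taking expectations in (1) for fixed $\phi$ and $\lambda$ gives $\mathbb E\hat V\le V$.

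### B. The Critical Region

**Definition 1.** For $s>0$ put $\bar s=\min(s,R)$. The region $\mathcal H(s)$ consists of the pairs $(\rho_0,\rho_1)$ for which some $u_0,u_1\in[\bar s,R]$ satisfy
$$\rho_k\ge\tfrac12(R-u_k)^2+\tfrac12(u_{1-k}^2-\bar s^2),\qquad k=0,1.\tag{3}$$

The relevant value is $s=\sqrt{2\varepsilon\log(n/m)}$, the typical maximum of $n/m$ independent $\mathcal N(0,\varepsilon)$ variables. Table I lists the resulting thresholds.

**Table I.** Critical radius, to leading order, when $\rho_0=\rho_1$.

| Regime | Best procedure (Theorem 1) | All tests, no shift (Theorem 2) |
|---|---|---|
| $s\le R/2$ | $R^2/4-s^2/2$ | $R(R-s)$ |
| $R/2\le s\le R$ | $(R-s)^2/2$ | $R(R-s)$ |
| $s\ge R$ | $0$ | $0$ |

**Remark 1 (Channel Coding).** These expressions are familiar from the infinite-bandwidth Gaussian channel with capacity $R^2/2$ and rate $s^2/2$. The middle column is its reliability function [16]. The boundary of $\mathcal H(s)$ is Forney's trade-off between erasure and undetected-error exponents, and the last column is his decision-feedback exponent [15]. The training samples play the role of codewords.

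## III. Methodology

For points $X=(X_1,\dots,X_N)$ with labels $\sigma\in\{0,1\}^N$, define an unnormalized version of (2):
$$M(X,\sigma)=\sup\Big\{\Big|\sum_{\sigma_j=0}\gamma_j\wedge\sum_{\sigma_j=1}\gamma_j\Big|:\ \varepsilon\sum_{\sigma_j=k}\mathrm{KL}(\gamma_j\|Q_{X_j})\le\frac{N\rho_k}2,\ k=0,1\Big\},$$
where the $\gamma_j$ are distributions. Changing one label changes $M$ by at most $1$, since the affected $\gamma_j$ can be reset to $Q_{X_j}$ at no cost.

> **Algorithm 1: Sinkhorn Insertion Test**
>
> *Input:* training samples, a testing sample $\omega$, and $\varepsilon,\rho_0,\rho_1,\delta$.
>
> 1. Fix $K=\lceil\delta^{-3}\rceil$ disjoint blocks of $N=\lfloor n/K\rfloor$ indices. Choose one block uniformly and renumber it as $[N]$.
> 2. Draw $\sigma,\xi\in\{0,1\}^N$ and $t\in[N]$ uniformly and independently.
> 3. Set $X_j=x_j^{\sigma_j}$ for $j\ne t$, and $X_t=\omega$.
> 4. Compute $M_k=M(X,(\sigma_1,\dots,\sigma_{t-1},k,\xi_{t+1},\dots,\xi_N))$ for $k=0,1$.
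>
> *Return* $H_1$ with probability $(1+M_0-M_1)/2$.

The algorithm favors the label that makes the two classes harder to confuse. It uses neither $R$ nor $m$. Let $\hat\phi(\omega)$ be its overall probability of returning $H_1$.

**Theorem 1 (Sharp Radii).** There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\frac12$, $n\ge m\delta^{-20}$ and $\varepsilon>0$, and put
$$s=\sqrt{2\varepsilon\log(n/m)},\qquad \tau=C_0R^2\sqrt{\frac{\log(1/\delta)}{\log(n/m)}}.$$

(a) Suppose $(\rho_0-\tau,\rho_1-\tau)\in\mathcal H(s)$. Under Assumption 1, with probability at least $1-\delta$ over the training samples,
$$\mathcal R(\hat\phi)\le\min(\hat V,V)+23\delta.$$

(b) Suppose $(\rho_0+\tau,\rho_1+\tau)\notin\alpha\mathcal H(s)$ for some $\alpha\in(0,1]$. For every procedure, there is a pair satisfying Assumption 1 in dimension $2\lceil n/(m\delta)\rceil$ such that $\mathbb E\hat V\le V\le\alpha$, while the procedure has expected risk at least $1-2\delta$.

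Since $\mathcal H(s)$ is closed, every point outside it is also outside $\alpha\mathcal H(s)$ for some $\alpha<1$. Thus, outside the region, the reported risk can be nontrivial although no procedure improves appreciably on guessing.

**Remark 2 (Training Sample Size).** Fix equal radii $0<\rho\le R^2/8$ and let $\varepsilon\to0$. The transition occurs at
$$n=m\exp\Big\{\frac{(R-\sqrt{2\rho})^2+o(1)}{2\varepsilon}\Big\}.$$
This is exponentially smaller than the soft-covering size $m\,e^{R^2/(2\varepsilon)}$.

Part (b) uses randomly labeled orthogonal points. Part (a) has two steps.

### A. Step 1: Reduction to Random Labels

**Proposition 1.** Let $P_0,P_1$ be arbitrary. Let $X_1,\dots,X_N$ be i.i.d. from $(P_0+P_1)/2$, and let $\xi$ be independent uniform labels. Then
$$\mathbb E\,\mathcal R(\hat\phi)\le\mathbb E\hat V+1-\frac2N\,\mathbb E M(X,\xi).$$

The proof applies Cover's prediction strategy [17], in the randomized form of [18], [19], with the Sinkhorn risk as its potential. The proposition says that the radii are large enough as soon as randomly labeled data look indistinguishable.

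### B. Step 2: Confusing Randomly Labeled Samples

**Proposition 2.** Let $0<\delta\le\frac12$ and $N\ge\delta^{-8}$. Let $x_1,\dots,x_N$ be any points in a ball of radius $R$, and let $(E_0,E_1)\in\mathcal H(\sqrt{2\varepsilon\log N})$. For each $\sigma\in\{0,1\}^N$ there are distributions $\gamma_j^\sigma$ with
$$\varepsilon\,\mathrm{KL}(\gamma_j^\sigma\|Q_{x_j})\le E_{\sigma_j}+CR^2\sqrt{\log(1/\delta)/\log N}$$
such that, for uniform $\sigma$,
$$\mathbb E_\sigma\Big|\sum_{\sigma_j=0}\gamma^\sigma_j\wedge\sum_{\sigma_j=1}\gamma^\sigma_j\Big|\ge(\tfrac12-9\delta)N.$$

*Proof sketch.* We send a random point through a Gaussian channel and draw a partner from the posterior. When the output nearly identifies the point, we draw the partner from a weaker observation that uses the same noise. The partner is then spread over many indices, so its label is nearly a fair coin. The shared noise bounds the cost of moving the partner to the original output, and it forces the two points to have a nearly non-negative inner product. A second observation interpolates between them. This division into two observations follows the idea of the straight-line bound [20].

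## IV. Applications

In this section $R,s,m$ and the radii are fixed, $n\to\infty$, and $\varepsilon=s^2/(2\log n)$.

Sinkhorn balls determine a test only up to Lebesgue null sets, while the data may have a singular law. We therefore apply a test $\phi$ to $\omega+\sqrt\varepsilon G$, and write $\phi^\varepsilon(\omega)=\mathbb E\phi(\omega+\sqrt\varepsilon G)$.

### A. Certifying All Tests under Distribution Shift

Suppose we want robustness of radius $\rho$ around the true distribution. We seek an empirical radius $\hat\rho$ that provides it for every test, however the test was selected. Define
$$\Gamma=\begin{cases}R(R-s),&s\le R,\\ (R^2-s^2)/2,&s\ge R,\end{cases}\qquad \rho^\star=\rho+\max_{0\le t\le1}\big\{R\sqrt{2\rho}\,t+\Gamma t^2\big\}.$$

**Theorem 2 (Exact Radius Inflation).** Fix $\rho,\hat\rho\ge0$ and let
$$\mathrm{Gap}_n=\sup_{d,P}\ \mathbb E\sup_\phi\big\{W(\phi;P,\rho)-W(\phi;\hat P,\hat\rho)\big\}.$$
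Here $P$ ranges over distributions supported in $m$ balls of radius $R$ in $\mathbb R^d$, and $\hat P$ is formed from $n$ i.i.d. samples. If $\hat\rho>\rho^\star$, then $\mathrm{Gap}_n\to0$. If $\hat\rho<\rho^\star$, then $\liminf\mathrm{Gap}_n>0$.

For $s\le R$ the threshold is $\rho+R\sqrt{2\rho}+R(R-s)$. For $s>R$ and $R\sqrt{2\rho}\le s^2-R^2$, it is $\rho s^2/(s^2-R^2)$.

Above the threshold, each empirical worst-case error of $\phi$ bounds the corresponding true error of $\phi^\varepsilon$, up to a term that vanishes in expectation. This remains true when the testing distribution is moved at transport cost $\rho$.

### B. Overfitting of the Minimax Test

The method of [1] uses a minimizer of the empirical problem. The next result shows that such a test cannot replace Algorithm 1 in Theorem 1.

**Theorem 3.** Let $0<s<R$ and $0<\rho_0=\rho_1\le R(R-s)/400$. There are pairs in $\mathbb R^{n+1}$ satisfying Assumption 1 with $m=2$ such that, with probability tending to one, $\hat V\le0.1$ and every minimizer $\phi$ of the empirical problem (2) has $\mathcal R(\phi^\varepsilon)\ge0.46$.

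When $R-s<R/200$, this range includes radii larger than $(R-s)^2/2$. At those radii, Algorithm 1 attains $\hat V$ up to any fixed tolerance. Theorems 2 and 3 together show that the minimax test needs a radius of order $R(R-s)$. This exceeds the optimal radius by an unbounded factor as $s\uparrow R$.

## V. Conclusion

For quadratic cost and bounded supports, we determined the leading-order radii at which Sinkhorn robust testing generalizes in arbitrary dimension. The sample size and the regularization enter through $\varepsilon\log n$. The lower-order term $\tau$ decays slowly, and we have not optimized it. Sharp thresholds in dimension proportional to $\log n$, and for other costs, are not addressed here.

## Appendix: Proofs of Technical Results

Dividing lengths by $\sqrt\varepsilon$ and Sinkhorn radii by $\varepsilon$ reduces any statement to $\varepsilon=1$. We call this *unit scale*. Throughout, $\beta_0,\beta_1\ge0$ and $\beta_0+\beta_1=1$, and $q$ is the standard Gaussian density.

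### A. Four Elementary Lemmas

Define
$$h_s(b)=\begin{cases}b(R-\bar s)^2/2,&bR\le\bar s,\\(1-b)(bR^2-\bar s^2)/2,&bR\ge\bar s.\end{cases}$$

**Lemma 1.** (i) The region $\mathcal H(s)$ is closed and convex, and the minimum of $\beta_0\rho_0+\beta_1\rho_1$ over it is $h_s(\beta_0)+h_s(\beta_1)$. Every point of $\mathcal H(s)$ satisfies (3) with $u_k=\max(\bar s,\beta_kR)$ for some $(\beta_0,\beta_1)$.

(ii) If $s'\le s$, adding $\frac12R^2(1-s'^2/s^2)$ to both coordinates maps $\mathcal H(s)$ into $\mathcal H(s')$.

*Proof.* The right sides of (3) are continuous and convex on a compact square, so $\mathcal H(s)$ is closed and convex. Their weighted sum is
$$\tfrac12\sum_k\big[\beta_k(R-u_k)^2+(1-\beta_k)(u_k^2-\bar s^2)\big],$$
whose unique minimizer is $u_k=\max(\bar s,\beta_kR)$. Every point of the region dominates a minimal point, and a minimal point has a supporting line with non-negative normal. This proves (i). For (ii), keep the same $u_k$ and use $\bar s^2-\min(s',R)^2\le R^2(1-s'^2/s^2)$. ∎

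The next lemma is the standard strong converse for the Gaussian channel.

**Lemma 2.** Let $s=\sqrt{2\log N}$ and $0\le\kappa\le s$. If $\|y_j\|\le s-\kappa$ for all $j\in[N]$, then
$$\frac1N\int\max_jq(z-y_j)\,dz\le2e^{-\kappa^2/2}.$$

*Proof.* Put $T=(s-\kappa)^2/2+\kappa(s-\kappa)$ and $r_j=q(\cdot-y_j)$. Then
$$\max_jr_j\le e^Tq+\sum_jr_j1\{r_j>e^Tq\}.$$
We have $e^T/N=e^{-\kappa^2/2}$. Under $r_j$, the variable $\log(r_j/q)$ has law $\mathcal N(\|y_j\|^2/2,\|y_j\|^2)$, so it exceeds $T$ with probability at most $e^{-\kappa^2/2}$. ∎

**Lemma 3.** If $p_k$ is the density of $P_k^\varepsilon$, then
$$V(P_0,P_1)\cdot\Big(-\varepsilon\log\int p_0^{\beta_0}p_1^{\beta_1}\Big)\le\beta_0\rho_0+\beta_1\rho_1+\varepsilon\log2.$$

*Proof.* Let $\mu_k\in\mathcal B(P_k,\rho_k)$ have overlap $v>0$. Write $\mu_k=v\mu+(1-v)\mu_k'$ with distributions $\mu,\mu'_k$. Revealing the binary mixture index increases relative entropy by at most $\log2$, so
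$$v\,\mathrm{KL}(\mu\|p_k)\le\mathrm{KL}(\mu_k\|p_k)+\log2\le\rho_k/\varepsilon+\log 2.$$
By Jensen's inequality, $\sum_k\beta_k\mathrm{KL}(\mu\|p_k)\ge-\log\int p_0^{\beta_0}p_1^{\beta_1}$. ∎

**Lemma 4.** In unit scale, let $0<s=\sqrt{2\log L}<R$. Let $\Lambda_1,\dots,\Lambda_L$ each have the law of $e^{Rg-R^2/2}$ with $g\sim\mathcal N(0,1)$. For $0<b\le1$,
$$\mathbb E\Big(\frac1L\sum_l\Lambda_l\Big)^b\le e^{-h_s(b)}.$$

*Proof.* For $t\in[b,1]$, Jensen's inequality and subadditivity of $x^t$ bound the left side by $(L^{1-t}e^{-t(1-t)R^2/2})^{b/t}$. Take $t=\max(b,s/R)$. ∎

### B. Proof of Proposition 1

Draw the true hypothesis by a fair coin. The algorithm does not use $\sigma_t$, so we may identify $\sigma_t$ with this coin. The pairs $(X_j,\sigma_j)$ are then i.i.d. and independent of $t$.

Put $U_t=\mathbb E[M(X,(\sigma_{\le t},\xi_{>t}))\mid X,\sigma]$. Given $X,\sigma,t$, the error probability is
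$$\tfrac12+\tfrac12\mathbb E_\xi[M_{\sigma_t}-M_{1-\sigma_t}]=\tfrac12+U_t-U_{t-1}.$$
The risk is twice the error probability. Averaging over $t$ gives
$$\mathbb E\mathcal R(\hat\phi)=1+\frac2N\big(\mathbb EM(X,\sigma)-\mathbb EM(X,\xi)\big).$$

It remains to show that $\frac2N\mathbb EM(X,\sigma)\le\mathbb E\hat V$. Realize $(X,\sigma)$ by permuting each training set uniformly and setting $X_j=x_j^{\sigma_j}$ for all $j\in[N]$. Condition on the training sets. Each training point is selected with probability $N/(2n)$.

For each of the finitely many outcomes, choose nearly optimal distributions in the definition of $M$. Let $\bar\gamma_i^k$ be the average distribution assigned to $x_i^k$, given that it is selected. Convexity of relative entropy shows that $\frac1n\sum_i\bar\gamma_i^k\in\mathcal B(\hat P_k,\rho_k)$. This mixture equals $\frac2N\mathbb E\sum_{\sigma_j=k}\gamma_j$. Concavity of the overlap completes the proof. ∎

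### C. Proof of Proposition 2

Work in unit scale and center the ball at the origin. Append a coordinate so that $\|x_j\|=R$ for all $j$. Projecting back can only decrease relative entropy and increase overlap. Put
$$s=\sqrt{2\log N},\qquad\eta=\delta^2,\qquad\kappa=\sqrt{2\log(1/\eta)},\qquad\Delta=\kappa R^2/s.$$
Then $1\le\kappa\le s/2$, and we must achieve costs $E_k+C\Delta$.

For a probability vector $\pi$ write $\pi^k=\sum_{\sigma_j=k}\pi_j$. Since $\mathbb E_\sigma(\pi^0-\pi^1)^2=\sum_j\pi_j^2$,
$$\mathbb E_\sigma\min(\pi^0,\pi^1)\ge\tfrac12-\tfrac12\sqrt{\max_j\pi_j}.\tag{4}$$

Let $J$ be uniform on $[N]$ and independent of $G$. If $R\le s-\kappa$, take $\gamma_j^\sigma=Q_{x_j}$. The claim then follows from Lemma 2 and (4), applied to the posterior of $J$ given $x_J+G$. From now on assume $R>s-\kappa$, so that $\kappa^2\le\kappa R\le2\Delta$.

**Parameters.** By Lemma 1 and symmetry, we may assume equality in (3) with
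$$u:=u_0=\max(\bar s,(1-\beta)R),\qquad v:=u_1=\max(\bar s,\beta R),\qquad\beta\le\tfrac12.$$
Set
$$\theta=(\bar s/v)^2,\qquad w=\sqrt\theta\,u/R,\qquad y=(s-\kappa)/R,\qquad A=\theta(R-u)^2/2.$$
Then $y\le w\le\sqrt\theta\le1$. Checking separately the case $v=\bar s$ and the case $(u,v)=((1-\beta)R,\beta R)$ gives
$$E_0=A+(1-\theta)\beta^2R^2,\qquad E_1=A+\theta R(u-v)+(1-\theta)(1-\beta)^2R^2.\tag{5}$$

**The partner.** Let $Z_1=wx_J+G$. Let $L(z)$ contain the $\ell=\lceil1/\eta\rceil$ indices with the largest $\langle z,x_j\rangle$, with ties broken by index. Put $B=\{J\in L(Z_1)\}$ and
$$Y=\begin{cases}(1,\ yx_J+G)&\text{on }B,\\(0,\ wx_J+G)&\text{on }B^c.\end{cases}$$
Let $(J',G')$ be a conditionally independent copy of $(J,G)$ given $Y$. Let $\pi$ be the posterior of $J$ given $Y$. Then
$$\mathbb E\max_j\pi_j\le3\eta.\tag{6}$$
Indeed, $B$ contributes at most $2\eta$ by Lemma 2. For $j\notin L(z)$ we have $q(z-wx_j)\le\ell^{-1}\sum_iq(z-wx_i)$, so $B^c$ contributes at most $1/\ell$.

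With a further independent standard Gaussian vector $H$, define
$$Z_2=\sqrt{1-\theta}\,\big((1-\beta)x_J+\beta x_{J'}\big)+H,\qquad Z=\sqrt\theta Z_1+\sqrt{1-\theta}\,Z_2.$$
Let $\mathcal G$ be the event that
$$|\langle G,x_J\rangle|\le\kappa R,\quad|\langle G',x_{J'}\rangle|\le\kappa R,\quad\max_j\langle G,x_j\rangle\le(s+\kappa)R,\quad|\langle H,x_J-x_{J'}\rangle|\le2\kappa R.$$
Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le4\eta$.

Put $D=R^2-\langle x_J,x_{J'}\rangle=\frac12\|x_J-x_{J'}\|^2$. We have $G=G'+a(x_{J'}-x_J)$, where $a=y$ on $B$ and $a=w$ on $B^c$. Taking the inner product with $x_{J'}$ shows that, on $\mathcal G$,
$$D\le(s+2\kappa)R/y\le R^2+6\Delta.\tag{7}$$

**Domination.** We claim that, as measures,
$$\mathbb P(\mathcal G,J=j,Z\in\cdot)\le\frac{e^{E_0+C\Delta}}NQ_{x_j},\qquad\mathbb P(\mathcal G,J'=j,Z\in\cdot)\le\frac{e^{E_1+C\Delta}}NQ_{x_j}.\tag{8}$$

Let $p_j=q(\cdot-\sqrt\theta x_j)$. Whenever $|\langle z-wx_j,x_j\rangle|\le\kappa R$,
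$$q(z-wx_j)\le e^{A+\kappa R}p_j(z).\tag{9}$$
Hence the density of $(J,Z_1)$ restricted to $\mathcal G$ is at most $N^{-1}e^{A+\kappa R}p_j(z)$. The same bound holds for $(J',Z_1)$ restricted to $\mathcal G\cap B^c$, because there $Z_1=wx_{J'}+G'$.

On $\mathcal G\cap B$,
$$\log\frac{p_J(Z_1)}{p_{J'}(Z_1)}=\sqrt\theta\big[(w-y)D+\langle G,x_J\rangle-\langle G',x_{J'}\rangle\big]\le\theta R(u-v)+C\Delta.\tag{10}$$
Here we used (7) and $(w-y)R\le\sqrt\theta(u-v)+\kappa$. For a given value of $Z_1$, at most $\ell$ values of $J$ are possible on $B$, and $\log\ell\le\kappa^2$. Sum (9) over these values and apply (10). Together with the bound on $B^c$, this shows that $(J',Z_1)$ restricted to $\mathcal G$ has density at most
$$N^{-1}e^{A+\theta R(u-v)+C\Delta}p_j(z).$$

Now condition on $(J,G,J',G')$. Restricted to $\mathcal G$, the law of $Z_2$ is dominated by each of
$$e^{(1-\theta)\beta^2D+2\kappa R}\,\mathcal N(\sqrt{1-\theta}\,x_J,I),\qquad e^{(1-\theta)(1-\beta)^2D+2\kappa R}\,\mathcal N(\sqrt{1-\theta}\,x_{J'},I).$$
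The map $(Z_1,Z_2)\mapsto Z$ sends $\mathcal N(\sqrt\theta x_j,I)\otimes\mathcal N(\sqrt{1-\theta}\,x_j,I)$ to $Q_{x_j}$. Multiplying the bounds and using (5) and (7) proves (8).

**Labels.** For fixed $\sigma$, define
$$\chi=\frac{1\{\sigma_J=0,\ \sigma_{J'}=1\}}{\max(\pi^0,\pi^1)}\le2.$$
If $\sigma_j=0$, put $\nu_j=N\,\mathbb E[\chi;\mathcal G,J=j,Z\in\cdot]$. If $\sigma_j=1$, use $J'$ in place of $J$. The two class sums of these measures both equal $\nu=N\,\mathbb E[\chi;\mathcal G,Z\in\cdot]$.

Each $\nu_j$ has mass at most $1$, since $\mathbb E[\chi\mid J,G]\le1$ and $\mathbb E[\chi\mid J',G']\le1$. By (8), $\nu_j\le c_jQ_{x_j}$ with $c_j=2e^{E_{\sigma_j}+C\Delta}$. Some convex combination $\gamma_j^\sigma$ of $\nu_j$ and $c_jQ_{x_j}$ therefore has mass one. It dominates $\nu_j$ and satisfies $\mathrm{KL}(\gamma_j^\sigma\|Q_{x_j})\le\log c_j$.

Finally, $\mathbb E[\chi\mid Y]=\min(\pi^0,\pi^1)$. By (4) and (6), the expected overlap is at least
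$$\mathbb E_\sigma|\nu|\ge N\big(\tfrac12-\tfrac12\sqrt{3\eta}-8\eta\big)\ge N(\tfrac12-9\delta).\qquad∎$$

### D. Proof of Theorem 1

**Part (a).** Put $N_0=\lfloor\delta N/m\rfloor$. Then $N_0\ge\delta^7n/m\ge\delta^{-8}$.

Partition $X_1,\dots,X_N$ into groups of size $N_0$, each contained in one ball, leaving at most $mN_0\le\delta N$ points. Give the leftover points their kernels $Q_{X_j}$.

By Lemma 1(ii), for large enough $C_0$,
$$(\rho_0-\tau/2,\rho_1-\tau/2)\in\mathcal H\big(\sqrt{2\varepsilon\log N_0}\big).$$
The additive cost in Proposition 2 is also at most $\tau/2$. Apply that proposition to each group with the labels $\xi$. Every point with label $k$ then costs at most $\rho_k$.

If a class has more than $N/2$ points, reset its excess points to their kernels. This makes the distributions feasible for $M$ and loses at most $\sqrt N/2+1\le\delta N/2$ in expected overlap. Overlap is superadditive over groups, so
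$$\mathbb EM(X,\xi)\ge(\tfrac12-10\delta)N.$$
Proposition 1 now gives $\mathbb E\mathcal R(\hat\phi)\le\mathbb E\hat V+20\delta$.

The risk $\mathcal R(\hat\phi)$ is an average of $K$ independent variables in $[0,2]$, one for each block. By Hoeffding's inequality, it exceeds its mean by $2\delta$ with probability at most $e^{-2K\delta^2}\le\delta/2$.

Changing one training point changes $\hat V$ by at most $1/n$. By McDiarmid's inequality, $\mathbb P(\hat V<\mathbb E\hat V-\delta)\le e^{-n\delta^2}\le\delta/2$. Since $\mathbb E\hat V\le V$, part (a) follows.

**Part (b).** Put $L=\lceil n/(m\delta)\rceil$ and $s_1=\sqrt{2\varepsilon\log L}$. Lemma 1(ii) gives
$$(\rho_0+\tau/2,\rho_1+\tau/2)\notin\alpha\mathcal H(s_1).$$
In particular $s_1<R$, which implies $2\varepsilon\log2\le\tau/2$. By separation, there are weights with
$$\beta_0\rho_0+\beta_1\rho_1+\tau/2<\alpha h,\qquad h:=h_{s_1}(\beta_0)+h_{s_1}(\beta_1).$$
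Both weights are positive, because $h_{s_1}(0)=h_{s_1}(1)=0$.

Choose centers $c_1,\dots,c_m\in\mathbb R^{2L}$. Form the $mL$ pairs $\{c_i+Re_{2l-1},\,c_i+Re_{2l}\}$. An independent fair coin assigns one member of each pair to each hypothesis. Let $P_k$ be uniform on its $mL$ points.

The testing sample belongs to a pair seen in training with probability at most $2n/(mL)\le2\delta$. Otherwise, after averaging over the coins, its joint law with the training data is the same under both hypotheses. Every procedure therefore has expected risk at least $1-2\delta$ for some assignment.

For a single center, the two hypotheses use disjoint coordinates. The integral $\int p_0^{\beta_0}p_1^{\beta_1}$ then factors into two moments of the form in Lemma 4, and is at most $e^{-h/\varepsilon}$.

For $m$ centers, subadditivity of $x^{\beta_k}$ gives the same bound plus cross terms. These vanish as the centers move apart. Choose the centers so that the integral is at most $2e^{-h/\varepsilon}$ for every assignment. Lemma 3 and $V\le1$ give
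$$Vh\le\beta_0\rho_0+\beta_1\rho_1+2\varepsilon\log2<\alpha h.\qquad∎$$

### E. Proof of Theorem 2

**Sufficiency.** A direct minimization shows that
$$\rho^\star=\inf_{p>1}\Big\{p\rho+\Big(\frac{R^2}{2(p-1)}+\Gamma\Big)_+\Big\}.$$
Fix $p>1$ and $c>(R^2/(2(p-1))+\Gamma)_+$ with $p\rho+c\le\hat\rho$. Fix $\delta>0$, pass to unit scale, and put $B=\hat\rho/\delta$. Now $R^2,s^2,c,B$ are of order $\log n$, and
$$c-\frac{R^2}{2(p-1)}-\Gamma=\Omega(\log n).\tag{11}$$
All estimates below are uniform in $d$ and $P$.

Each measurable $g$ with $|\log g|\le B$ defines a partial labeling $\psi_g$:

- $\psi_g(x)=1$ if $\mathbb E_{Q_x}g\ge1$;
- $\psi_g(x)=0$ if $\mathbb E_{Q_x}g^p\le e^{-c}$;
- $\psi_g(x)$ is undefined otherwise.

A set is *shattered* if every binary labeling of it is realized by some $\psi_g$.

*Claim.* For large $n$, no $N=\lceil n/\log^3n\rceil$ points in a ball of radius $R$ are shattered.

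Suppose that $x_1,\dots,x_N$ are shattered by functions $g^\sigma$. Center the ball at the origin. Write $q_j=q(\cdot-x_j)$ and $f=4\mathbb E_\sigma g^\sigma$.

For each $z$, tilt the uniform law of $\sigma$ in proportion to $g^\sigma(z)$. The tilted law has relative entropy at most $2B$. Let $L(z)$ be the set of $j$ for which the tilted probability of $\sigma_j=0$ is at most $1/4$. Superadditivity of relative entropy and Pinsker's inequality give $|L(z)|\le\ell:=16B$.

For $j\notin L(z)$ we have $f(z)\le8\,\mathbb E[g^\sigma(z)\mid\sigma_j=0]$. By Jensen's inequality,
$$\int_{j\notin L(z)}f^pq_j\le8^pe^{-c}\le1.\tag{12}$$
Thus $\int_{j\notin L(z)}fq_j\le1$. Since $\int fq_j\ge2$, we get $\int_{j\in L(z)}fq_j\ge1$. Normalizing gives probability densities $r_jq_j$ with $r_j\le f\,1\{j\in L(z)\}$. In particular, $\sum_jr_j^p\le\ell f^p$.

Let $J$ be uniform and let $Z$ have density $r_Jq_J$ given $J$. Put $a^2/2=\mathbb E\log r_J(Z)\le B+2$. Talagrand's inequality [22] states that $W_2^2(\gamma,\mathcal N(x,I))\le2\,\mathrm{KL}(\gamma\|\mathcal N(x,I))$. It gives a coupling
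$$Z=x_J+G+U,\qquad G\text{ independent of }J,\qquad\mathbb E\|U\|^2\le a^2.$$

Set
$$\eta=\log^{-4}n,\qquad\kappa=\sqrt{2\log(2\ell/\eta)},\qquad y=\min\{1,(\sqrt{2\log N}-\kappa)/R\}.$$
Let $Y=yx_J+G$. Draw $J'$ from the posterior $\pi$ of $J$ given $Y$, independently of everything else given $Y$. By Lemma 2, the event $\mathcal E=\{J'\notin L(Z)\}$ has probability at least $1-\eta$. Define
$$S=(p-1)\log r_J(Z)+\log\frac{q_{J'}(Z)}{q_J(Z)}-\log\pi_{J'}.$$
By (12),
$$\mathbb E[e^S;\mathcal E]=\frac1N\sum_{j,j'}\int_{j'\notin L(z)}r_j^pq_{j'}\le\ell\,8^pe^{-c}.\tag{13}$$

We next bound $\mathbb ES$ from below. Put $\mu=\mathbb E[x_J\mid Y]$, so that $\mathbb E\|x_J-\mu\|^2\le R^2$. The pairs $(J,Y)$ and $(J',Y)$ have the same law, and $Z=Y+(1-y)x_J+U$. Therefore
$$\mathbb E\log\frac{q_{J'}(Z)}{q_J(Z)}=\mathbb E\langle(1-y)x_J+U,\ \mu-x_J\rangle\ge-(1-y)R^2-aR.$$
Also, $\mathbb E[-\log\pi_{J'}]=\log N-I(J;Y)\ge\log N-y^2R^2/2$. Since $y=\min(1,s/R)+o(1)$ and $\log N=s^2/2-o(\log n)$,
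$$\mathbb ES\ge\frac{(p-1)a^2}2-aR-\Gamma-o(\log n)\ge-\frac{R^2}{2(p-1)}-\Gamma-o(\log n).$$

Moreover,
$$S_+\le(p-1)(B+2)+2R\|U\|+2\max_j|\langle G,x_j\rangle|-\log\pi_{J'}.$$
The right side has $L^2$ norm $O(\log n)$. For its last term, use $\mathbb P(-\log\pi_{J'}>\log N+t)\le e^{-t}$. Hence $\mathbb E[S_+;\mathcal E^c]=o(1)$. Jensen's inequality conditional on $\mathcal E$ now gives
$$\log\mathbb E[e^S;\mathcal E]\ge-\frac{R^2}{2(p-1)}-\Gamma-o(\log n).$$
With (13), this contradicts (11) and proves the claim.

*Uniform deviation.* By the claim, every shattered subset of the support has at most $v=mN$ points. We use the disambiguation argument of [21], repeated here for completeness.

Fix at most $2n$ points of the support and a partial labeling $\psi_g$. Process the points in order, maintaining a subclass of partial labelings that starts as the whole class. At each point, predict the label whose subclass shatters more subsets of the fixed points. If $\psi_g$ is defined there and disagrees, correct the prediction and restrict to its subclass.

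The counts for the two subclasses sum to at most the current count, because a set shattered by both extends by the current point. Each correction therefore at least halves the count, which starts at no more than $(2n+1)^v$. The positions of the corrections determine the output. Thus all $\psi_g$ extend to a family of $\exp(O(v\log^2n))$ total labelings.

Symmetrization with a second sample and the maximal inequality for finite classes give
$$\mathbb E\Delta_n=O\big(\sqrt{v\log^2n/n}\big)=o(1),\qquad\Delta_n:=\sup_g\big\{P(\psi_g=1)-\hat P(\psi_g\ne0)\big\}.$$
Here undefined values count as different from $0$. For measurability, it suffices below to use rational parameters and a countable family of tests that is dense in $L^1(q)$.

Take a test $\phi$, a multiplier $\lambda\ge\delta/\hat\rho$, and a level $\theta\in[0,1]$. Put $g=e^{(\phi-\theta)/(p\lambda)}$. Then $\psi_g=1$ exactly when $F_{p\lambda}[\phi]\ge\theta$, and $\psi_g=0$ exactly when $F_\lambda[\phi]+\lambda c\le\theta$. Integrating over $\theta$ and using (1),
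$$W(\phi;P,\rho)\le p\lambda\rho+\mathbb E_PF_{p\lambda}[\phi]\le\lambda\hat\rho+\mathbb E_{\hat P}F_\lambda[\phi]+\Delta_n.$$
Restricting (1) to $\lambda\ge\delta/\hat\rho$ increases its value by at most $\delta$. Thus $\limsup\mathrm{Gap}_n\le\delta$ for every $\delta>0$.

**Necessity.** Return to the original scale. Choose $t\in(0,1]$ with $\hat\rho<\rho+R\sqrt{2\rho}\,t+\Gamma t^2$. Put $a=\sqrt{2\rho}/t$ and
$$h=\tfrac12(R-s)_+^2+\tfrac12\big((R+a)^2-s^2\big)=\tfrac12a^2+Ra+\Gamma,$$
so that $\hat\rho<t^2h$.

Let $P$ be uniform on $\lceil n\log n\rceil$ points $Re_l$. Obtain $P'$ by moving $Re_l$ to $(R+a)e_l$ with probability $t^2$. This costs $\rho$, so $(P')^\varepsilon\in\mathcal B(P,\rho)$.

Call $l$ *seen* if $Re_l$ occurs in the sample. For small $\zeta>0$ let
$$A=\Big\{z:\max_{l\text{ unseen}}z_l\ge R+a-\zeta,\quad\max_{l\text{ seen}}z_l\le s+\zeta\Big\}.$$
Gaussian tail bounds give $(P')^\varepsilon(A)\ge t^2-o(1)$. For every training point $x$, the two conditions in $A$ are independent under $Q_x$, and
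$$\varepsilon\log Q_x(A)\le-h+O(\zeta)+o(1).$$
Every $Q\in\mathcal B(\hat P,\hat\rho)$ satisfies $Q(A)\log(1/\hat P^\varepsilon(A))\le\hat\rho/\varepsilon+\log2$. Hence $Q(A)\le\hat\rho/h+O(\zeta)+o(1)$. For small $\zeta$, the test $1_A$ gives a gap bounded away from zero. ∎

### F. Proof of Theorem 3

Write $\rho=\rho_0=\rho_1$ and choose $b>0$ with $b^2=R(R-s)/4$. Let $P_k$ be uniform on $\{Re_l+kbe_0:l\in[n]\}$, and let $\hat p_k$ be the density of $\hat P_k^\varepsilon$.

Projecting onto $e_0$ gives $\int\sqrt{\hat p_0\hat p_1}\le e^{-b^2/(8\varepsilon)}$. By Lemma 3, for large $n$,
$$\hat V\le8(\rho+\varepsilon\log2)/b^2\le0.1.$$

The fraction of indices $l$ seen in both samples converges in probability to $(1-e^{-1})^2>1/3$. The fraction seen only in a specified sample converges to $e^{-1}(1-e^{-1})>0.232$.

Let $\phi$ be a minimizer, and put $\phi_0=\phi$ and $\phi_1=1-\phi$. Let $\lambda_k$ attain (1) for $\phi_k$ and $\hat P_k$; it exists because $\rho>0$. For an index $l$ seen in both samples, move one kernel onto the other. This shows that
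$$F_{\lambda_0}[\phi_0](Re_l)+F_{\lambda_1}[\phi_1](Re_l+be_0)\ge1-\min(\lambda_0,\lambda_1)\,b^2/2.$$
With at least $n/3$ such indices, $\hat V\le0.1$ forces $\lambda_0,\lambda_1\ge1/b^2$.

For these multipliers, $\phi$ minimizes $\sum_k\mathbb E_{\hat P_k}F_{\lambda_k}[\phi_k]$ over all tests. The derivative of this functional has density $g_0-g_1$, where
$$g_k(z)\,dz=\frac1n\sum_i\frac{e^{\phi_k(z)/(\lambda_k\varepsilon)}}{\mathbb E_{Q_{x_i^k}}e^{\phi_k/(\lambda_k\varepsilon)}}\,Q_{x_i^k}(dz),\qquad e^{-b^2/\varepsilon}\le\frac{g_k}{\hat p_k}\le e^{b^2/\varepsilon}.$$
Optimality requires $\phi=1$ almost everywhere on $\{g_1>g_0\}$. This set contains $\{\varepsilon\log(\hat p_1/\hat p_0)>2b^2\}$.

Now let $l$ be seen only under $H_1$, and let $Z\sim Q_{Re_l}$. Write $q_\varepsilon$ for the density of $\mathcal N(0,\varepsilon I)$. Keeping one term of $\hat p_1$ gives
$$\varepsilon\log\frac{\hat p_1(Z)}{q_\varepsilon(Z)}\ge\frac{R^2-s^2-b^2}2-o_{\mathbb P}(1).$$
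No term of $\hat p_0/q_\varepsilon$ involves coordinate $l$. Lemma 4 with exponent $s/R$ and Markov's inequality give
$$\varepsilon\log\frac{\hat p_0(Z)}{q_\varepsilon(Z)}\le-\frac{(R-s)^2}2+o_{\mathbb P}(1).$$
Both estimates are uniform over such $l$ and over the training samples. Subtracting,
$$\varepsilon\log\frac{\hat p_1(Z)}{\hat p_0(Z)}\ge R(R-s)-\frac{b^2}2-o_{\mathbb P}(1)=3.5\,b^2-o_{\mathbb P}(1).$$
Thus $\phi^\varepsilon(Re_l)\to1$, and the type-I error is at least $0.23$ with probability tending to one. By symmetry, the same holds for the type-II error. ∎
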